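# Hidden Nodes Make Bounded-Treewidth Networks Learnable Within a Linear Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a greedy algorithm that fits a graphical model of treewidth $k$, possibly with hidden nodes, to samples from an arbitrary distribution on $n$ discrete variables. For fixed $k$ and $\epsilon$ it runs in polynomial time and uses $O(\log n)$ samples. It attains a $1/(k+1)$ fraction of the log-likelihood gain of the best Markov network of treewidth $k$, less $\epsilon$ nats per variable. The best earlier fraction, due to Karger and Srebro, is $1/(8^k k!(k+1)!)$. Against Bayesian networks of in-degree $d$ our fraction is $1/(d+1)$, whatever the treewidth.

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we then show that a ratio linear in $k$ is optimal, even if the learner may return any sum-product network. Under the same assumption, the ratio must be exponential in $k$ if hidden nodes are forbidden, or if the running time must be polynomial in $1/\epsilon$.

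## 1 Introduction

Graphical models of small treewidth are widely used for density estimation because their marginals and conditionals can be computed exactly. Data rarely come from such a model, so the learning task is to compete with the one that fits best. Fit is measured by the *gain*, the improvement in expected log-likelihood over independent variables. Chow and Liu (1968) maximize the gain for trees. For treewidth $k\ge2$ the problem is NP-hard, and Karger and Srebro (2001) approximate it within a factor $8^k k!(k+1)!$. Srebro (2001) asked whether better ratios are possible, perhaps even ratios independent of $k$. We know of no published improvement.

This paper answers the question for learners whose output must support exact inference but may contain hidden nodes. We allow an arbitrarily small constant error per variable. The optimal ratio is then $\Theta(k)$. A greedy algorithm achieves $k+1$ without increasing the treewidth. No polynomial-time learner achieves $o(k)$ using larger width, mixtures, latent trees or general sum-product networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

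Our guarantee relaxes that of Karger and Srebro in two ways: it uses hidden nodes, and it has an additive error. We prove that both are needed, since removing either one forces a ratio of $2^{\Omega(k)}$ for every constant output width. Hidden nodes therefore improve the achievable ratio exponentially, although the model we compete with has none.

Section 2 sets up the problem. Section 3 presents the algorithm, GreedyPatch$(\theta,\epsilon)$, and Section 4 proves its guarantee. Section 5 gives the lower bounds, and Section 6 lists open questions. Proofs omitted from the text are in the Appendix.

### 1.1 Related Work

Earlier guarantees are of two kinds. The first kind assumes something about the distribution or its graph. Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn distributions that have, or are close to having, small treewidth. Bhattacharyya et al. (2024) handle arbitrary distributions when a chordal skeleton is given.

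The second kind makes no such assumption. The algorithm of Karger and Srebro searches over graphs called windmill farms, whose limitations were studied by Liang and Srebro (2005). For bounded-treewidth Bayesian networks there are heuristics (Elidan and Gould, 2008) and exponential-time algorithms (Korhonen and Parviainen, 2013). Greedy ratios linear in the in-degree are known when the width is unrestricted (Ziegler, 2008), and when both the output and the benchmark are polytrees (Harviainen, Sommer and Sorge, 2026). Our results are of this second kind.

The algorithm uses several known ideas. Netrapalli et al. (2010) accept a greedy step only when it lowers empirical conditional entropy by a fixed threshold, and Bresler (2015) bounds the number of such steps by the total entropy. We also use decomposition by separators (Lipton and Tarjan, 1980), color coding (Alon, Yuster and Zwick, 1995), and the charging argument of local search for set packing (Arkin and Hassin, 1998). Duplicating nodes to reduce width is familiar from approximate inference (Choi, Chavira and Darwiche, 2007).

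In the lower bounds, the set-packing gadget adapts that of Lee, Svensson and Thiery (2025), which builds on Hazan, Safra and Schwartz (2006). Encoding hyperedges as biased parities is due to Srebro (2001). Our decomposition of circuits is a many-block form of one used by Martens and Medabalimi (2014). Amplifying a gap by a recursive product is standard (Karger, Motwani and Ramkumar, 1997).

## 2 Preliminaries

Let $X=(X_v)_{v\in V}$, with $|V|=n$, have an arbitrary law $P$. Each variable takes $q\ge2$ values, and logarithms are natural. The gain of a distribution $Q$ is
$$\operatorname{gain}(Q)=\sum_{v}H(X_v)+\mathbb E\log Q(X)=D\Big(P\,\Big\|\prod_vP_v\Big)-D(P\|Q).$$

In a directed acyclic graph, the *family* of $v$ consists of its *head* $v$ and the parents $\mathrm{pa}(v)$. The *moral graph* makes every family a clique.

**Definition 1.** For $1\le d\le k$, a *$(d,k)$-structure* is a directed acyclic graph of in-degree at most $d$ whose moral graph has treewidth at most $k$.

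The largest gain of a Bayesian network with structure $G$ on $V$ is
$$I(G)=\sum_v I(X_v;X_{\mathrm{pa}(v)}).$$
Let $\mathrm{OPT}_{d,k}$ be the maximum of $I(G)$ over $(d,k)$-structures on $V$.

A graph has treewidth at most $k$ exactly when some supergraph has an ordering in which the earlier neighbors of each vertex form a clique of size at most $k$. Directing edges along this ordering shows that $\mathrm{OPT}_k:=\mathrm{OPT}_{k,k}$ is the largest gain of a Markov network of treewidth at most $k$.

**Definition 2.** A *network of width $k$* is a Bayesian network whose graph is a $(k,k)$-structure on $V\cup Z$. The nodes of $Z$ are *hidden* and also take $q$ values. The network represents its marginal on $V$.

The width counts the hidden nodes, so junction-tree inference applies as usual.

**Definition 3.** A *circuit*, or sum-product network (Poon and Domingos, 2011), is a rooted acyclic graph of gates. Each gate represents a distribution on a set of variables called its *scope*. A leaf is a distribution on one variable. A product gate multiplies two children with disjoint scopes. A sum gate takes a convex combination of children with equal scopes. The root has scope $V$.

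Binary networks with polynomially many nodes and width $O(\log n)$ have circuits of polynomial size (Darwiche, 2003). So do polynomial-size mixtures of them, and latent trees with polynomially many states.

The algorithm uses its samples only through the following estimates.

**Proposition 1.** *Let $\epsilon,\delta\in(0,1)$. From $m=O\big(q^{4(d+1)}\epsilon^{-4}d\log(nq/\delta)\big)$ samples one can compute rational weights $w(v,A)\in[0,\log q]$, with $w(v,\emptyset)=0$, and conditional probability tables $T_{v,A}$, with the following property. With probability at least $1-\delta$, for all $v$ and all $A\subseteq V\setminus\{v\}$ with $|A|\le d$,*
$$|w(v,A)-I(X_v;X_A)|\le\frac\epsilon4,\qquad H(X_v)+\mathbb E\log T_{v,A}(X_v\mid X_A)\ge I(X_v;X_A)-\frac\epsilon4 .$$

We also need a standard way to cut a graph of small treewidth.

**Lemma 1.** *Let $s\ge1$ be an integer. The vertices of an $n$-vertex graph of treewidth at most $k$ have a partition $A_1,\dots,A_t$, with $t\le n/s+1$ and $|A_i|\le2s$, such that the set $S_i$ of neighbors of $A_i$ in $A_{i+1}\cup\dots\cup A_t$ has size at most $k+1$.*

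## 3 The GreedyPatch$(\theta,\epsilon)$ Learning Algorithm

The algorithm maintains a $(d,k)$-structure $G$ on $V\cup Z$. Each hidden node has no parents and is labelled as a *copy* of some variable in $V$. The weight of the family of $v\in V$ is $w(v,A)$, where $A$ is the set of variables that its parents are or copy. Let $w(G)$ be the total weight.

The *price* of $u\in V$ is the total weight of the families containing $u$ itself. Copies of $u$ do not count. Set
$$\Lambda=\lceil (k+1)(\log q)/\theta\rceil,\qquad s=\lceil16\Lambda/\epsilon\rceil,\qquad h=2s+k+1 .$$

A *patch* $\pi$ is a $(d,k)$-structure on at most $h$ variables of $V$, in which at most $k+1$ parentless nodes are *flagged*. Write $A(\pi)$ for its unflagged nodes, and define
$$\operatorname{profit}(\pi)=w(\pi)-\sum_{u\in A(\pi)}\operatorname{price}(u).$$

**Algorithm 1: GreedyPatch$(\theta,\epsilon)$**

1. Compute the weights and tables of Proposition 1. Let $G$ be the empty graph on $V$.
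2. If $n\le2s$, add to $G$ a heaviest patch without flags and go to step 4.
3. While some patch $\pi$ has profit at least $\Lambda$:
   - Delete every family of $G$ that meets $A(\pi)$, by removing all arcs into its head.
   - Add $\pi$ to $G$, replacing each flagged node by a new hidden copy of it.
4. Give the hidden nodes uniform distributions and the nodes of $V$ their tables $T_{v,A}$. Return this network.

## 4 Guarantees for Arbitrary Distributions

We first explain the role of the hidden copies with an example. The main theorem follows in Section 4.2.

### 4.1 Hidden Copies

Take $j$ independent random signs, called hubs. For each pair of hubs, add a large group of variables that are independent noisy observations of the product of the pair. Every group would like its pair as parents. A graph of treewidth 2 has at most $2j-3$ edges among the hubs, so a fully observed network of width 2 must choose among the $\binom j2$ groups.

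Now give each group its own hidden copies of its two hubs. The groups become separate components of width 2. The next lemma shows that this costs at most $2\log2$ per group, however large the group is. Conflicts over heavily used variables can thus be removed at a fixed cost, and the algorithm resolves the remaining conflicts through prices.

**Lemma 2.** *On the event of Proposition 1, the distribution $Q$ returned in step 4 satisfies*
$$\operatorname{gain}(Q)\ge w(G)-|Z|\log q-\epsilon n/2 .$$

*Proof.* The value $Q(x)$ is a sum over assignments to the hidden nodes. Keep only the term in which every copy equals its original. This gives
$$Q(x)\ge q^{-|Z|}\prod_{v\in V}T_{v,A_v}(x_v\mid x_{A_v}),$$
where $A_v$ is the set of variables that the parents of $v$ are or copy. Take logarithms and expectations, and apply both inequalities of Proposition 1. ∎

### 4.2 The Approximation Guarantee

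**Theorem 1.** *Let $1\le d\le k$ and $\theta,\epsilon,\delta\in(0,1)$. Given the $m$ samples of Proposition 1 from any distribution $P$, GreedyPatch$(\theta,\epsilon)$ returns a network of width $k$ and in-degree at most $d$, with at most $\theta n$ hidden nodes. With probability at least $1-\delta$, its distribution $Q$ satisfies*
$$\operatorname{gain}(Q)\ \ge\ \frac{1-\theta}{d+1}\,\mathrm{OPT}_{d,k}-\epsilon n .$$
*The running time is $q^{O(k^2/(\theta\epsilon))}\,n^{k+O(1)}\log(2/\delta)$.*

The proof needs two more lemmas. Lemma 3 says that the optimum is nearly a union of patches with disjoint unflagged sets. Lemma 4 says that the best patch can be found quickly.

**Lemma 3.** *For every $(d,k)$-structure $G^*$ on $V$, there are $t\le n/s+1$ patches $\pi_1,\dots,\pi_t$ such that the sets $A(\pi_i)$ are disjoint and*
$$\sum_i w(\pi_i)\ge w(G^*)-t(k+1)\log q .$$

*Proof.* Apply Lemma 1 to the moral graph of $G^*$. Assign each family to the first set $A_i$ that it meets. A family is a clique, so it lies in $A_i\cup S_i$.

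Discard the family if its head is in $S_i$. This discards at most $k+1$ families for each $i$, each of weight at most $\log q$. Let $\pi_i$ consist of the remaining families assigned to $i$, on the node set $A_i\cup S_i$, with $S_i$ flagged. It is a subgraph of $G^*$ whose flagged nodes are parentless, so it is a patch. ∎

**Lemma 4.** *A patch of maximum profit can be found in time $2^{O(kh)}n^{k+O(1)}$. The same holds for patches without flags.*

*Proof of Theorem 1.* Work on the event of Proposition 1. Let $G^*$ attain $\mathrm{OPT}_{d,k}$, so that $w(G^*)\ge\mathrm{OPT}_{d,k}-\epsilon n/4$. If $n\le2s$, then $G^*$ is itself a patch without flags, and Lemma 2 gives the claim. So assume $n>2s$.

After the deletions in step 3, the nodes of $A(\pi)$ are isolated. The new graph is therefore the disjoint union of a copy of $\pi$ and a subgraph of the old graph. Hence $G$ remains a $(d,k)$-structure.

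The deleted families weigh at most $\sum_{u\in A(\pi)}\operatorname{price}(u)$, so every iteration increases $w(G)$ by at least $\Lambda$. Let $G$ now be the final graph. There were at most $w(G)/\Lambda\le n$ iterations, each creating at most $k+1$ hidden nodes. Thus
$$|Z|\log q\le\theta\,w(G).\tag{1}$$
Since $w(G)\le n\log q$, this gives $|Z|\le\theta n$. The running time follows from Lemma 4.

At termination, each patch of Lemma 3 has profit less than $\Lambda$. Their unflagged sets are disjoint, and each family of $G$ contributes to at most $d+1$ prices. Therefore
$$\sum_i w(\pi_i)\le t\Lambda+\sum_{u\in V}\operatorname{price}(u)\le t\Lambda+(d+1)\,w(G).$$
We have $(k+1)\log q\le\Lambda$ and $t\le2n/s$. Lemma 3 then gives
$$(d+1)\,w(G)\ge w(G^*)-\frac{4n\Lambda}s\ge\mathrm{OPT}_{d,k}-\frac{\epsilon n}2.\tag{2}$$
By Lemma 2 and (1), $\operatorname{gain}(Q)\ge(1-\theta)w(G)-\epsilon n/2$. Substituting (2) completes the proof. ∎

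**Remark 1.** Since $\mathrm{OPT}_{d,k}\le n\log q$, the choice $\theta=\epsilon/(1+\log q)$ gives gain at least $\mathrm{OPT}_{d,k}/(d+1)-2\epsilon n$. The case $d=k$ gives the ratio $k+1$ for Markov networks.

**Remark 2.** Taking $P$ to be the empirical distribution of a data set gives the same guarantee for maximum likelihood.

The additive term can be absorbed unless the optimal gain per variable is very small.

**Corollary 1.** *Fix $k$ and $q$. If $\mathrm{OPT}_k\ge n/\log n$, then in polynomial time one can find, with high probability, a network of width $k$ with gain at least $\mathrm{OPT}_k/(k+2)$.*

*Proof.* Take $d=k$, $\theta=1/(2k+4)$ and $\epsilon=\theta/((k+1)\log n)$ in Theorem 1. ∎

## 5 Lower Bounds for Tractable Models

In this section the variables take values in $\{-1,1\}$. A *learner* is a randomized algorithm that draws independent samples from $P$. It *achieves $(\rho,\epsilon)$* against a benchmark $\mathrm{OPT}$ if, for every $P$, its output has gain at least $\mathrm{OPT}/\rho-\epsilon n$ with probability at least $0.9$. We set $c=10^{-5}$ and make no attempt to optimize it.

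**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every sufficiently large $d$ there is $\epsilon>0$ such that, for every $k\ge d$, no polynomial-time learner that outputs a circuit achieves $(cd,\epsilon)$ against $\mathrm{OPT}_{d,k}$.*

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $k$ be sufficiently large and let $K\ge k$ be any constant.*

*(a) There is $\epsilon>0$ such that no polynomial-time learner that outputs a network of width $K$ without hidden nodes achieves $(2^{ck},\epsilon)$ against $\mathrm{OPT}_k$.*

*(b) No learner that takes $\epsilon$ as input, runs in time $\mathrm{poly}(n,1/\epsilon)$, and outputs a network of width $K$ with hidden nodes achieves $(2^{ck},\epsilon)$ against $\mathrm{OPT}_k$.*

Section 5.1 builds a hard hypergraph, and Section 5.2 turns it into a distribution. Section 5.3 bounds the gain of each type of model and proves the theorems. Constants in $O(\cdot)$ below may depend on the fixed parameters $p,L,K$, but not on the instance size $N$.

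### 5.1 A Hard Hypergraph

We use one result from the theory of approximation.

**Proposition 2 (Håstad, 2001).** *Fix a prime $p$ and $\eta>0$. Consider systems of linear equations over $\mathbb F_p$ in which every equation has exactly three distinct variables, with nonzero coefficients. It is NP-hard to distinguish YES systems, where some assignment satisfies at least a $1-\eta$ fraction of the equations, from NO systems, where every assignment satisfies at most a $1/p+\eta$ fraction.*

Fix a prime $p\ge5000$, and put $\eta=1/p$, $r=6p+1$, $\Delta=p^6$ and $\beta=p^{-25}$.

**Proposition 3.** *A randomized polynomial-time reduction maps such a system to an integer $N$, which may be taken larger than any given constant, and an $r$-uniform hypergraph $(U,\mathcal E)$. The hypergraph has $|U|,|\mathcal E|\le p^5N$ and maximum degree at most $\Delta$. Some vertices are called anchors, and each edge contains exactly one anchor. With probability at least $0.99$ the following holds.*

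- *(Y) For a YES system, there is a set $\mathcal F$ of at least $pN/24$ edges, no two of which share a vertex other than an anchor.*
- *(N) For a NO system, every partition of $U$ into blocks of size at most $\beta N$ has at most $6N$ edges lying inside blocks.*

### 5.2 From Hypergraphs to Distributions

Fix $L\ge1$ and $b\in(0,1)$. For each $0\le l<L$ and each sequence $(e_1,\dots,e_l)\in\mathcal E^l$, take a new copy of $U$, said to be at *level* $l$. Each sequence $(e_1,\dots,e_L)$ defines a *long edge* $e$ with $rL$ vertices. Its part at level $l$ is the edge $e_{l+1}$ in the copy indexed by $(e_1,\dots,e_l)$. For $L=1$ the long edges are just the edges of $\mathcal E$.

The distribution $P_{L,b}$ has an independent uniform sign $X_u$ for each vertex $u$. For each long edge it has a *label*
$$Y_e=\xi_e\prod_{u\in e}X_u,$$
where the $\xi_e$ are independent signs of mean $b$. We pad with independent uniform signs so that there are exactly $n=(L+1)(p^5N)^L$ variables.

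Write $\bar e=e\cup\{Y_e\}$, and let $\chi_T$ be the product of the variables in a set $T$. Then
$$P_{L,b}(x)=2^{-n}\prod_e\big(1+b\chi_{\bar e}(x)\big).$$
This distribution can be sampled in polynomial time. Every single variable is uniform, so $\operatorname{gain}(Q)=\mathbb E\log(2^nQ(X))$. Define
$$\kappa=\kappa(b)=\tfrac{1+b}2\log(1+b)+\tfrac{1-b}2\log(1-b),\qquad a=8\kappa\,(7N)^L .$$
A sign of mean $b$ has entropy $\log2-\kappa(b)$, and $b^2/2\le\kappa(b)\le b^2$.

**Lemma 5.** *If (Y) holds, then $P_{L,b}$ has $\mathrm{OPT}_{rL,rL}\ge\kappa\,(pN/24)^L$.*

*Proof.* For each long edge $e$ indexed by a sequence in $\mathcal F^L$, give $Y_e$ the parents $e$. Each such family contributes $\kappa$.

To bound the width, order the vertices level by level, with anchors first in each copy, and put the labels last. Consider a vertex in the copy indexed by $(e_1,\dots,e_l)$. Its earlier neighbors lie in the $l$ parts given by this index and, if it is not an anchor, in its unique edge of $\mathcal F$. So they lie in one chosen long edge. The same is true of a label. In both cases the earlier neighbors form a clique of size at most $rL$. ∎

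### 5.3 The Gain on NO Instances

The next three lemmas assume that (N) holds and that $N$ is sufficiently large.

**Lemma 6.** *Let $L=1$ and $b=p^{-9}$. There is $\alpha=\alpha(p)>0$ such that every circuit with at most $2^{\alpha n}$ gates has gain at most $a$.*

**Lemma 7.** *There is a constant $b=b(p,L,K)>0$ for which every $(K,K)$-structure $G$ on the $n$ variables has $I(G)\le a$.*

**Lemma 8.** *Let $b=n^{-3}$. Every network of constant width $K$, with any number of hidden nodes, has gain at most $a$.*

*Proof of Theorems 2 and 3.* We first choose parameters so that (Y) implies $\mathrm{OPT}/\rho\ge5a$.

For Theorem 2, let $p$ be the largest prime with $6p+1\le d$. Bertrand's postulate gives $p\ge d/13$. Take $L=1$, $\rho=cd$, and $b$ as in Lemma 6. By Lemma 5,
$$\mathrm{OPT}/\rho\ge\frac{\kappa N}{312c}\ge280\kappa N=5a .$$

For Theorem 3, take $p=5003$ and $L=\lfloor k/r\rfloor\ge2$, so that $\rho=2^{ck}\le2^L$. Take $b$ as in Lemma 7 for part (a), and as in Lemma 8 for part (b). Since $p/24\ge28\cdot7$, Lemma 5 gives
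$$\mathrm{OPT}/\rho\ge14^L\kappa(7N)^L\ge5a .$$

Choose a rational $\epsilon$ between $a/(2n)$ and $a/n$. It can be taken constant in Theorems 2 and 3(a), and it is inverse polynomial in Theorem 3(b). Run the supposed learner on $P_{L,b}$, and answer NO if its output is not of the required form. Under (Y), the output $Q$ has gain at least $4a$ with probability at least $0.9$.

In Theorem 3(a), estimate $I(G)$ for the output structure using Proposition 1. It is at least $4a$ under (Y) and at most $a$ under (N).

In the other two cases, let $\bar Q$ be the equal mixture of $Q$ and the uniform distribution. It is a circuit of polynomial size in Theorem 2, and a network of width $K+1$ in Theorem 3(b). Under (N), Lemmas 6 and 8 give $\operatorname{gain}(\bar Q)\le a$. Under (Y), concavity gives $\operatorname{gain}(\bar Q)\ge\operatorname{gain}(Q)/2\ge2a$. The function $\log(2^n\bar Q)$ can be evaluated in polynomial time and lies in $[-\log2,\,n\log2]$. Polynomially many fresh samples therefore separate the two cases.

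In each case we have decided the problem of Proposition 2 with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 6 Discussion

With a small constant error per variable, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio for learning treewidth-$k$ networks by circuits is $\Theta(k)$. It is attained by a network of the same treewidth whose hidden nodes are copies of observed variables. This does not give a linear ratio for the fully observed problem, and Theorem 3 rules one out.

Three questions remain. The leading constant lies between $c$ and $1$, and we have not determined it. Theorem 3(b) concerns constant width, so general circuits might permit a smaller additive error in polynomial time. Finally, our benchmark is fully observed. Competing with the best network that has hidden nodes would need a different argument, since its gain does not split into terms with few observed variables each.

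## Appendix

**Proof of Proposition 1.** Let $\tau=(\epsilon/(24q^{d+1}))^2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical probability $\hat P(x_F)$ with $|F|\le d+1$ is within $\tau$ of $P(x_F)$.

For $x,y\in[0,1]$ with $|x-y|\le\tau$, we have $|x\log x-y\log y|\le\tau\log(1/\tau)\le\sqrt\tau$. So the entropy of each such $F$ is estimated within $\epsilon/24$, and each mutual information within $\epsilon/8$. Obtain $w$ by rounding the empirical mutual information down to a nonnegative rational, with error at most $\epsilon/8$.

For $F=A\cup\{v\}$, let $\tilde P$ be the distribution proportional to $\hat P(x_F)+\tau$, and let $T_{v,A}$ be its conditional law of $X_v$ given $X_A$. Then $\tilde P\ge P_F/(1+\tau q^{d+1})$, so $D(P_F\|\tilde P)\le\tau q^{d+1}\le\epsilon/4$. The chain rule gives the same bound for the conditional divergence, which is the second inequality. ∎

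**Proof of Lemma 1.** If at most $2s$ vertices remain, they form the last set. Otherwise take a nice tree decomposition of the remaining graph (Kloks, 1994). Its root and leaf bags are empty, and each internal node introduces one vertex, forgets one vertex, or joins two children.

Let $F(x)$ be the set of vertices forgotten at or below a node $x$. A lowest node with $|F(x)|\ge s$ has $|F(x)|\le2s$. All outside neighbors of $F(x)$ lie in the bag of $x$. Take $F(x)$ as the next set, delete it, and repeat. ∎

**Proof of Lemma 4.** We first list the possible shapes of a patch. Its moral graph has a supergraph, with an ordering, in which the earlier neighbors of each node form a clique of size at most $k$. Link each node to its latest earlier neighbor $u$, if it has one. This gives a rooted forest, and the other earlier neighbors of the node are among those of $u$.

A shape is therefore specified by an unlabelled rooted forest on at most $h$ nodes, a $k$-bit mask and a flag for each node, and a direction or deletion for each of at most $kh$ edges. There are $2^{O(kh)}$ specifications. Keep those that satisfy the definition of a patch and in which every family is a clique of the supergraph.

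For each shape we seek the best injective map of its nodes into $V$. The profit is a sum of terms, each depending on the images of nodes in a single bag of a tree decomposition of width $k$.

Alon, Yuster and Zwick (1995) give an explicit family of $2^{O(h)}\log n$ colorings $V\to[h]$ such that every set of at most $h$ variables receives distinct colors under some member. For each coloring, run dynamic programming over the tree decomposition. A state records the images of the current bag and the set of colors used below it, and transitions forbid reusing a color. This finds the best map with distinct colors in time $2^{O(h)}n^{k+O(1)}$. Maximize over colorings and shapes. ∎

**Proof of Proposition 3.** Repeat the system so that its number $m_0$ of equations is large and divisible by 4. Put $N=3m_0\ge p$. For each occurrence of a variable in an equation, create a *plane*, a copy of $\mathbb F_p^2$ belonging to that variable. There are $N$ planes.

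*Constraints.* A *probe* is a uniformly random equation together with an independent, uniformly random plane of each of its three variables. It contains any given plane with probability $1/m_0=3/N$. A *constraint* is a pair of independent probes. A labelling of the planes by elements of $\mathbb F_p$ satisfies a constraint if the labels solve both its equations.

Draw $pN/12$ independent constraints. Discard a constraint if its two probes share a plane, or if one of its planes lies in more than $p$ probes. In each plane, give distinct *offsets* in $\mathbb F_p$ to the remaining constraints that use it.

*Sets.* For each remaining constraint and each of the $p^4$ satisfying labellings of its six planes, form a set of $6p$ points. In each of the six planes, the set contains the line $\{(x,\lambda x+o):x\in\mathbb F_p\}$, where $\lambda$ is the label and $o$ is the offset. There are at most $p^5N$ sets, and each point lies in at most $p^5$ of them.

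Lines with different slopes meet, while lines with equal slopes and different offsets do not. So a collection of disjoint sets uses at most one slope per plane and at most one set per constraint. Its size is at most the largest number of constraints satisfied by a labelling. Conversely, a labelling gives disjoint sets, one for each remaining constraint that it satisfies.

*Anchors.* Create $N$ anchors, and add an independent uniformly random anchor to each set. Delete the sets whose anchor was chosen more than $\Delta$ times. The remaining enlarged sets form $\mathcal E$, and $U$ consists of the points and the anchors. The size and degree bounds hold by construction.

*YES systems.* Label each plane with the value of its variable in a good assignment. A given constraint fails to supply an edge only in one of four cases.

- It is unsatisfied. This has probability at most $2/p$.
- Its probes share a plane. This has probability at most $9/N\le9/p$.
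- One of its six planes lies in at least $p$ probes of other constraints. Each of these counts has mean and variance at most $p/2$, so Chebyshev's inequality bounds the probability by $12/p$.
- At least $\Delta$ other sets choose the anchor of its set. By Markov's inequality this has probability at most $1/p$.

The total is at most $24/p$. By Markov's inequality, at least half of the constraints supply an edge with probability at least $1-48/p\ge0.99$. This proves (Y).

*NO systems.* Fix a labelling of the planes. Give each variable, independently, the label of a uniformly random plane belonging to it. The expected fraction of equations satisfied equals the probability that a probe is satisfied, so this probability is at most $2/p$. A constraint is satisfied with probability at most $4/p^2$.

Using $\binom xj\le(3x/j)^j$, the probability that some labelling satisfies $2N$ constraints is at most
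$$p^N\binom{pN/12}{2N}\Big(\frac4{p^2}\Big)^{2N}\le p^N(2p)^{-2N}\le p^{-N}.$$
Outside this event, every collection of disjoint sets has size at most $2N$.

Call two sets a *conflict* if they share a point. There are at most $p^{12}N$ conflicts. Consider partitions of the anchors into at most $3/\beta$ parts of size at most $\beta N$. For a fixed partition, the two anchors of a conflict lie in the same part with probability at most $\beta$. These events are independent for conflicts with no set in common. The probability that this happens for $2N$ such conflicts, under some partition, is at most
$$(3/\beta)^N\,(3p^{12}/2)^{2N}\,\beta^{2N}\le(7/p)^N .$$

Suppose neither bad event occurs, and partition $U$ into blocks of size at most $\beta N$. In the induced partition of the anchors, repeatedly merge two parts of size at most $\beta N/2$. This leaves at most $3/\beta$ parts, each of size at most $\beta N$.

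If two edges lie inside blocks and their sets conflict, their anchors lie in the same part. Among the edges inside blocks, take a maximal collection of conflicts with no set in common. It has fewer than $2N$ conflicts, so it covers fewer than $4N$ edges. The other edges inside blocks come from disjoint sets, so there are at most $2N$ of them. This proves (N). ∎

The proof of Lemma 6 uses the following decomposition.

**Lemma 9.** *Let $Q$ be a circuit with $M$ gates on $n$ variables. Let $z\ge1$ be an integer and $t=\lfloor n/z\rfloor$. There are $J\le(M+1)^t$ distributions $R_1,\dots,R_J$ with $Q\le\sum_iR_i$ pointwise, such that each $R_i$ is a product over a partition into at most $t+1$ blocks of size at most $2z$.*

*Proof.* Sample from $Q$ by starting at the root, moving to a random child at each sum gate and to both children at each product gate. The visited gates form a tree with one leaf per variable.

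Go through this tree from the bottom up. *Mark* a gate when at least $z$ variables in its scope are still unclaimed, and let it claim them. Each marked gate claims between $z$ and $2z$ variables, and fewer than $z$ remain at the end. The set $\sigma$ of marked gates has size at most $t$. Its scopes are distinct, any two are nested or disjoint, and they determine the partition into the claimed sets and the remainder.

For each $\sigma$ that arises with positive probability, let $R_\sigma$ be the law of the sample conditioned on visiting every gate of $\sigma$. These events cover all runs, so $Q\le\sum_\sigma R_\sigma$.

Fix $g\in\sigma$. Given that $g$ is visited, the run below $g$ is independent of the rest of the run. A gate of $\sigma$ whose scope is strictly inside that of $g$ can then be visited only below $g$. Every other gate of $\sigma\setminus\{g\}$ can be visited only in the rest of the run. Hence, under $R_\sigma$, the scope of $g$ is independent of its complement. This holds for every $g\in\sigma$, so $R_\sigma$ is a product over the common refinement of these cuts, which is the partition above. ∎

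**Proof of Lemma 6.** Write $P=P_{1,b}$. Apply Lemma 9 with $z=\lfloor\beta N/2\rfloor$, so that $t=O(1)$. Write $R_i=\prod_BR_{i,B}$, and set
$$\ell_i(x)=\sum_B\log\big(2^{|B|}P_B(x_B)\big),$$
where $B$ ranges over the blocks of $R_i$. Then
$$\log(2^nQ)\le\log J+\max_i\ell_i+(t+1)\log\Big(1+\sum_{i,B}\frac{R_{i,B}}{P_B}\Big).\tag{3}$$
Each ratio has mean 1 under $P$. By Jensen's inequality, the last term has expectation at most $(t+1)\log(1+(t+1)J)$.

Next we bound $\mathbb E\ell_i=\sum_B\big(|B|\log2-H(X_B)\big)$. Apply the chain rule in each block, revealing the labels last. The other variables are independent and uniform, so they contribute zero. A label $Y_e\in B$ with $e\subseteq B$ contributes $\kappa$. By (N), there are at most $6N$ such labels in all.

For any other label $Y_e\in B$, choose $u\in e\setminus B$. Conditioning on all variables except $X_u$ and $Y_e$ can only increase its contribution. Under this conditioning, the mean of $X_u$ has absolute value at most $\tanh(\Delta\operatorname{artanh}b)\le\Delta b$. So the mean of $Y_e$ has absolute value at most $\Delta b^2$, and its contribution is at most $\Delta^2b^4$. Therefore
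$$\mathbb E\ell_i\le6\kappa N+p^5N\Delta^2b^4=6\kappa N+Nb^2/p\le7\kappa N .$$

Finally we bound the maximum. Flipping one coordinate changes $\log P$ by at most $\Delta\log\frac{1+b}{1-b}\le1$. The same bound then holds for every marginal of $P$, and hence for $\ell_i$. A sample is a function of $n$ independent signs, each of which affects at most $\Delta+1$ coordinates. By the bounded differences inequality, $\ell_i-\mathbb E\ell_i$ is subgaussian with variance proxy $O(n)$. Thus
$$\mathbb E\max_i\ell_i\le7\kappa N+O\big(\sqrt{n\log J}\big).$$

We have $\log J=O(\alpha n+1)$ and $n=2p^5N$. For small $\alpha$ and large $N$, taking expectations in (3) gives $\operatorname{gain}(Q)\le8\kappa N\le a$. ∎

**Proof of Lemma 7.** We first count the long edges that are cliques of the moral graph of $G$. Apply Lemma 1, with $s=\lfloor\beta N/2\rfloor$, to the subgraph induced on one copy of $U$. By (N), at most $6N$ edges of this copy lie inside the sets $A_i$. Any other edge that is a clique meets $\bigcup_iS_i$, which has $O(1)$ vertices, each lying in at most $\Delta$ edges. So at most $7N$ edges of each copy are cliques. Choosing the parts level by level shows that at most $(7N)^L$ long edges are cliques.

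Let $F$ be a set of at most $K+1$ variables, and write $2^{|F|}P_F=1+f$. Consider the Fourier coefficient of $f$ at a nonempty set $T\subseteq F$.

- If $T$ contains no label, the coefficient is zero.
- If $T$ contains exactly one label $Y_e$, it is $b$ when $T=\bar e$ and zero otherwise.
- If $T$ contains two or more labels, its absolute value is at most $b^2$.

In particular $|f|\le2^{K+1}b$. Expanding $(1+f)\log(1+f)=f+f^2/2+O(|f|^3)$ and using Parseval's identity gives
$$|F|\log2-H(X_F)=\frac{b^2}2\,\#\{e:\bar e\subseteq F\}+O(b^3).$$
Apply this to a family and to its parent set, and subtract:
$$I(X_v;X_{\mathrm{pa}(v)})=\frac{b^2}2\,\#\big\{e:v\in\bar e\subseteq\{v\}\cup\mathrm{pa}(v)\big\}+O(b^3).$$

A long edge is counted for at most one $v$, namely the last element of $\bar e$ in a topological order. It is counted only if it is a clique. Hence $I(G)\le\kappa(7N)^L+O(b^3n)$. Since $n=O(N^L)$, this is at most $a$ when $b$ is a small enough constant. ∎

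**Proof of Lemma 8.** Let $\mathbb E_0$ denote expectation under the uniform distribution. Write $2^nP_{L,b}=1+f$ and $2^nQ=1+g$. We may assume that $Q$ is positive, since otherwise its gain is $-\infty$. Put
$$D=\mathbb E_0\big[g-\log(1+g)\big].$$
The integrand is nonnegative, $\mathbb E_0g=0$, and $1+f\ge1/2$. Therefore
$$\operatorname{gain}(Q)=\mathbb E_0\big[(1+f)\log(1+g)\big]\le\mathbb E_0[fg]-D/2.\tag{4}$$

*Fourier coefficients.* The integrand of $D$ is at least $g^2/4$ where $g\le1$, and at least $g/4$ where $g>1$. Splitting $g=g_1+g_2$ accordingly gives $\|g_1\|_2\le2\sqrt D$ and $\|g_2\|_1\le4D$. Put $W=2\sqrt D+4nD$. Then $\|g\|_1\le W$, and every collection $\mathcal T$ of at most $n^2$ sets satisfies
$$\Big(\sum_{T\in\mathcal T}\hat g(T)^2\Big)^{1/2}\le W.\tag{5}$$
Here $\hat g(T)=\mathbb E_0[g\chi_T]$, which equals $\mathbb E_Q\chi_T$ for nonempty $T$.

*Cuts.* Take a binary tree decomposition of width $K$ for the network, in which each observed variable is assigned its own leaf, whose bag contains it. Each tree edge cuts the observed variables into two sides. The sides are independent given at most $K+1$ nodes. So the matrix $(\mathbb E_Q[\chi_S\chi_T])_{S,T}$, with $S$ on one side and $T$ on the other, has rank at most $R=2^{K+1}$.

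For each copy of $U$, mark tree nodes as in Lemma 9, with $z=\lfloor\beta N/2\rfloor$ and counting only the variables of that copy. The tree edges above the marked nodes give $O(1)$ cuts. Together they divide the copy into blocks of size at most $\beta N$.

Call a long edge *intact* if none of its parts is split by a cut of that part's copy. By (N) there are at most $(6N)^L$ intact long edges. By (5) and the Cauchy–Schwarz inequality, their coefficients $\hat g(\bar e)$ sum to at most $(6N)^{L/2}W$.

*Split edges.* Assign every other long edge to one level $l$ and one index $j$ such that the $j$-th cut of its copy at level $l$ splits its part there. Fix $l$, $j$ and a copy at level $l$, and consider the long edges assigned to them.

Index rows and columns by the intersections of their sets $\bar e$ with the two sides of the cut. Let $A$ be the zero-one matrix with a one for each of these long edges. Let $C$ be the matrix with entries $\hat g(S\cup T)$, which has rank at most $R$.

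Write $A=\sum_{e'\in\mathcal E}A_{e'}$ according to the part $e'$ at level $l$. Each $A_{e'}$ has at most $|\mathcal E|^{L-l-1}$ ones, so its operator norm is at most $|\mathcal E|^{(L-l-1)/2}$. Every row index and column index contains a vertex of the copy, so each row and each column is used by at most $\Delta$ of the matrices $A_{e'}$. The Cauchy–Schwarz inequality gives $\|A\|_{\mathrm{op}}\le\Delta|\mathcal E|^{(L-l-1)/2}$. The coefficients of these long edges therefore sum to
$$\langle A,C\rangle\le\Delta\,|\mathcal E|^{(L-l-1)/2}\sqrt R\,\|C\|_F .$$

Each set $S\cup T$ meets this copy and no other copy at level $l$. For fixed $l$ and $j$, these sets are therefore distinct across copies, and they number at most $|\mathcal E|^{2L}\le n^2$. By (5), the norms $\|C\|_F$ sum to at most $|\mathcal E|^{l/2}W$ over the $|\mathcal E|^l$ copies. Summing over the $O(1)$ pairs $(l,j)$, the split edges contribute $O(N^{(L-1)/2})\,W$.

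*Conclusion.* There are at most $n$ long edges, so $|f-b\sum_e\chi_{\bar e}|\le(bn)^2\le b$. Put $\Gamma=(7N)^{L/2}$. For large $N$,
$$\mathbb E_0[fg]\le bW\Big((6N)^{L/2}+O\big(N^{(L-1)/2}\big)+1\Big)\le b\Gamma W .$$
Since $\Gamma\le\sqrt n$, we have $4nb\Gamma\le1/4$. Inequality (4) now gives
$$\operatorname{gain}(Q)\le2b\Gamma\sqrt D-D/4\le4b^2\Gamma^2\le a .\qquad∎$$
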